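# Existence results for Leray–Lions variational inequalities under a sharp Minty type condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider coercive scalar variational inequalities in divergence form with standard growth in dimension $n\ge2$, including Dirichlet and obstacle problems, whose lower order terms depend on the gradient. We show that the strict monotonicity inequality of Leray and Lions has to be imposed only between the solutions of a pointwise Minty problem. Under this condition, solutions can be chosen to depend continuously on the data over any compact set of data. For principal parts depending on the gradient alone, the condition is necessary and sufficient for solvability under all boundary data and all continuous, possibly nonlocal, perturbations with relatively compact range. We also construct a coercive Dirichlet problem with continuous coefficients, monotone principal part and a bounded local lower order term that has no weak solution.

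*MSC:* 49J40; 47H05; 35J87

*Keywords:* Stampacchia and Minty variational inequalities; Leray–Lions operators; Semi-monotone operators; Continuous selections; Convex integration

## 1. Introduction and formulations

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a nonempty bounded open set, let $1<p<\infty$, $p'=p/(p-1)$, and let $X=W_0^{1,p}(\Omega)$. Let $a:\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R^n$ be a Carathéodory function such that

$$
\text{(A)}\qquad
\begin{cases}a(x,s,\xi)\cdot\xi\ge c_0|\xi|^p-k_0(x)-\beta|s|^p,\\
|a(x,s,\xi)|^{p'}\le c_1|\xi|^p+k_0(x)+\beta|s|^p,\end{cases}
$$

where $c_0,c_1>0$, $\beta\ge0$ and $0\le k_0\in L^1(\Omega)$. Let $u_0\in W^{1,p}(\Omega)$, and let $C$ be a closed convex subset of $u_0+X$ that contains $u_0$ and has the following property.

(C) $\operatorname{dist}_X(u_0+\varphi_k,C)\to0$ whenever the $\varphi_k\in C_c^\infty(\Omega)$ are supported in a fixed compact subset of $\Omega$, have uniformly bounded gradients and tend to zero uniformly.

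This holds for $C=u_0+X$. It also holds for the obstacle set $\{u\in u_0+X:u\ge\psi\}$ with $u_0\ge\psi$, which contains $u_0+\varphi_k+\|\varphi_k\|_\infty\chi$ for a suitable cutoff $\chi$.

Given $F:C\to X^*$, we study the *Stampacchia variational inequality problem*

$$
\text{(SVIP)}\qquad\begin{cases}\text{Find }u\in C\text{ such that, for all }w\in C,\\ \displaystyle\int_\Omega a(x,u,\nabla u)\cdot\nabla(w-u)+\langle F(u),w-u\rangle\ge0.\end{cases}
$$

When $F(u)=b(x,u,\nabla u)-f$ with $f\in X^*$, we call it the *Leray–Lions variational inequality problem* (LLVIP). The classical theorem [13,16] solves (LLVIP) under growth and coercivity assumptions, provided that

$$
\big(a(x,s,\xi)-a(x,s,\eta)\big)\cdot(\xi-\eta)>0\quad\text{for all }\xi\ne\eta.\tag{1.1}
$$

Operators that are monotone only in their principal part are the model for the semi-monotone maps of Chen [4]. Kassay and Kolumbán [12] replaced monotonicity by pseudomonotonicity in the abstract theory. Lin, Yang, Ansari and Kassay [15], following Luc [17], required pseudomonotonicity only at the points of a segment-dense set, and treated the Stampacchia and Minty problems together. Their work suggests a question about the model itself: *at which points is a monotonicity condition really needed?*

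The answer involves the *Minty variational inequality problem* for a continuous field $\alpha:\mathbb R^n\to\mathbb R^n$:

$$
\text{(MVIP)}\qquad\begin{cases}\text{Find }\xi\in\mathbb R^n\text{ such that}\\ (\alpha(\eta)-\alpha(\xi))\cdot(\eta-\xi)\ge0\quad\text{for all }\eta\in\mathbb R^n.\end{cases}
$$

We call its solutions the *Minty points* of $\alpha$. Our condition is the following.

(M) For almost every $x$ and every $s$, the inequality in (1.1) holds whenever $\xi$ and $\eta$ are distinct Minty points of $a(x,s,\cdot)$.

Condition (M) holds for strictly monotone fields and for fields without Minty points. Under (A), it also holds for every field that is real analytic in $\xi$. Assuming (A) and (C), we prove three results.

1. The Leray–Lions theorem holds with (1.1) replaced by (M) (Corollary 4.1). The reason is that solutions can be selected continuously in the norm of $W^{1,p}$ over any compact set of data (Theorem 4.1).
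2. If $a=a(\xi)$, then (M) is equivalent to the solvability of (SVIP) for all admissible $C$ and all continuous $F$ with relatively compact range (Theorem 5.1).
3. A coercive (LLVIP) can be unsolvable although $a$ is monotone in $\xi$ and (1.1) fails at only one value of $s$ (Example 5.1).

Boccardo and Dacorogna [2] and Gossez and Mustonen [9] showed that monotonicity conditions on $a$ are necessary for pseudomonotonicity in the sense of Brezis. These results delimit a method and do not decide solvability. Ernst and Théra [5] obtained a converse at the level of solvability, for linear operators and arbitrary bounded closed convex constraints. Hungerbühler [10] weakened strict monotonicity for systems without gradient-dependent lower order terms. Convex integration produces irregular solutions for fields whose graphs contain suitable configurations; see Müller and Šverák [20], Johansson [11], and Liao and Yan [14]. We take from that theory the insertion of finer and finer oscillations, and from compensated compactness [7,21] the cone of admissible directions. Cutting a hull by a quadratic inequality, as in Lemma 3.2, is related to the localization of Faraco and Székelyhidi [6].

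Section 2 collects notation and known results. In Section 3 we construct monotone graphs inside the lamination hull of a nonmonotone field. Section 4 contains the existence results, and Section 5 the nonexistence results.

## 2. Preliminaries

Let $Z=\mathbb R^n\times\mathbb R^n$. For $z=(\xi,\sigma)\in Z$ and an orthogonal matrix $O$, put

$$
Q(z)=\xi\cdot\sigma,\quad N(z)=|\xi|^p+|\sigma|^{p'},\quad z^\pm=\tfrac12(\xi\pm\sigma),\quad \pi_Oz=z^++Oz^-.
$$

Then $\pi_Iz=\xi$, $\pi_{-I}z=\sigma$ and

$$
Q(z)=|z^+|^2-|z^-|^2=\pi_Oz\cdot\pi_{-O}z.
$$

A vector $z$ is *null* if $Q(z)=0$. The kernels of the maps $\pi_O$ are exactly the $n$-dimensional subspaces consisting of null vectors, and every null vector lies in one of them. We also write

$$
B(z,w)=Q(z+w)-Q(z)-Q(w),\qquad \rho(z,w)=\min\{1,|z-w|\}.
$$

**Definition 2.1.** A subset of $Z$ is *$\Lambda$-convex* if it contains the segment joining any two of its points whose difference is null. A function $Z\to\mathbb R$ is *$\Lambda$-convex* if it is convex on every line with null direction. The smallest closed $\Lambda$-convex set containing $K$ is denoted by $H(K)$.

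A $\Lambda$-convex function is separately convex, hence continuous. So if it is nonpositive on $K$, it is nonpositive on $H(K)$. Each function $Q(\cdot-w)$ is affine on lines with null direction. We use these facts repeatedly.

Put $c=c_0/(1+c_1)$ and, for $h\ge0$,

$$
E_h=\{z:cN(z)\le Q(z)+h\}.
$$

This set is closed and $\Lambda$-convex. By (A), it contains the graph of $a(x,s,\cdot)$ when $h=h(x,s):=(1+c)(k_0(x)+\beta|s|^p)$. Young's inequality gives

$$
Q(z-w)\ge\tfrac c2N(z)-h-c_2N(w)\qquad(z\in E_h,\ w\in Z).\tag{2.1}
$$

Since $Q$ grows superlinearly on $E_h$, a subset of $E_h$ is bounded as soon as $z^+$ or $\pi_Oz$ is bounded on it. The bound is uniform in $O$.

**Definition 2.2.** A set $G\subset Z$ is *monotone* if $Q(z-w)\ge0$ for all $z,w\in G$. It is *strictly monotone* if the inequality is strict for $z\ne w$.

The following facts are standard [1,19]. A monotone set $G$ is maximal if and only if $z\mapsto z^+$ maps it onto $\mathbb R^n$. In that case $G$ is closed and $\Lambda$-convex, and $z^-$ is a nonexpansive function of $z^+$ on $G$. An everywhere defined maximal monotone map is single-valued almost everywhere and is determined by these values. Convex combinations of such maps are maximal monotone.

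The closed subsets of $Z$ form a compact metrizable space under Kuratowski convergence, and we fix a metric on it. By the Arzelà–Ascoli theorem, the family $\mathcal M_h$ of maximal monotone sets contained in $E_h$ is compact.

**Theorem 2.1** (Michael [18]). *A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Any continuous selection over a closed subset extends to the whole space.*

**Theorem 2.2** (Bressan and Colombo [3]). *A lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L^1(\Omega)$ has a continuous selection.*

Here a set is decomposable if it is stable under patching two of its members along a measurable set.

**Lemma 2.1.** *Let $V$ be a compact metric space, and let $U_0,\dots,U_m$ be an open cover of a separable metric space $S$. Suppose that the measurable maps $q^v:\Omega\to S$ are continuous in measure with respect to $v\in V$. Then there are measurable maps $i^v:\Omega\to\{0,\dots,m\}$, continuous in measure with respect to $v$, such that $q^v(x)\in U_{i^v(x)}$ almost everywhere.*

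**Proof.** The index functions admissible for $v$ form a nonempty closed decomposable set. If $v_k\to v$, an index function admissible for $v$ becomes admissible for $v_k$ after a change on a set whose measure tends to zero. Theorem 2.2 applies. □

Let $Y=(0,1)^n$. Let $\mathcal W$ be the set of fields $\omega=(\nabla\varphi,\zeta)$, where $\varphi$ and $\zeta$ are smooth and compactly supported in $Y$ and $\operatorname{div}\zeta=0$. We extend them periodically. Both $\omega$ and $Q(\omega)$ have mean zero. The next lemma is standard (compare [7]).

**Lemma 2.2.** *If $\Phi:Z\to[0,\infty)$ is upper semicontinuous, then $\widehat\Phi(z)=\inf_{\omega\in\mathcal W}\int_Y\Phi(z+\omega)$ is $\Lambda$-convex and $\widehat\Phi\le\Phi$.*

**Proof.** Let $d=(\xi,\sigma)$ be null and $0<\theta<1$. As $n\ge2$, there is a unit vector $\nu\perp\sigma$ with $\xi=r\nu$. For $\psi\in C_c^\infty(Y)$, the field

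$$
\big(r\nabla\psi,\ (\nu\cdot\nabla\psi)\sigma-(\sigma\cdot\nabla\psi)\nu\big)
$$

belongs to $\mathcal W$ and equals $td$ where $\nabla\psi=t\nu$. Take for $\psi$ a fine sawtooth, smoothed and cut off. We can arrange that $|\nabla\psi|\le2$ and that the field equals $(1-\theta)d$ and $-\theta d$ on open sets with measures arbitrarily close to $\theta$ and $1-\theta$. Almost fill these sets with finitely many disjoint cubes, and add in each cube a rescaled, nearly optimal member of $\mathcal W$. Since $\Phi$ is locally bounded, we obtain

$$
\widehat\Phi(z)\le\theta\widehat\Phi(z+(1-\theta)d)+(1-\theta)\widehat\Phi(z-\theta d).
$$

Taking $\omega=0$ gives $\widehat\Phi\le\Phi$. □

## 3. Existence of monotone selections

**Definition 3.1.** A closed set $K\subset Z$ is *spanning* if every continuous $g:K\to\mathbb R^n$ that equals $z^+$ outside a bounded set has a zero.

**Lemma 3.1.** *Let $K\subset E_h$ be closed.*

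(a) *If $K$ is spanning, then $z\mapsto z^+$ and every $\pi_O$ map $K$ onto $\mathbb R^n$.*

(b) *$K$ is spanning if it is maximal monotone, or the graph of a continuous field on $\mathbb R^n$, or a limit of spanning subsets of $E_h$.*

**Proof.** (a) Let $g_0(z)=z^+-y$ or $g_0(z)=\pi_Oz-y$. Then $g_0(z)\cdot z^+\ge\frac12Q(z)-|y||z^+|>0$ on $E_h$ outside a ball. If $\chi$ is a cutoff equal to $1$ on this ball, every zero of $\chi g_0+(1-\chi)z^+$ in $K$ is a zero of $g_0$.

(b) In the first case, parametrize $K$ by $z^+$ and use Brouwer's theorem. In the second, use the parameter $\xi$ and note that $g\cdot\xi=\frac12(|\xi|^2+Q)>0$ for large $|\xi|$. In the third, extend $g$ to $Z$ so that $g-z^+$ has compact support. Its zeros on the approximating sets are bounded and accumulate at a zero in $K$. □

Let $\mathcal T$ be the metric space of pairs $\tau=(K,h)$ with $K\subset E_h$ spanning. By Lemma 3.1, its subsets $\{h\le m\}$ are compact. For such $K$, put

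$$
R(K)=\{z\in Z:Q(z-w)\ge0\text{ for all }w\in K\},
$$

and let $\mathcal S(K)$ be the compact family of maximal monotone sets contained in $H(K)$.

Choosing $w\in K$ with $w^+=z^+$ shows that $R(K)\subset K$. Thus, for the graph of a field, $R(K)$ is the part of the graph over the Minty points. The set $R(K)$ is closed and $\Lambda$-convex and equals $R(H(K))$. Hence it is contained in every member of $\mathcal S(K)$.

**Lemma 3.2.** *If $(K,h)\in\mathcal T$, every monotone subset of $H(K)$ is contained in a member of $\mathcal S(K)$.*

**Proof.** Let $H\subset E_h$ be $\Lambda$-convex and spanning, and let $y\in H$. Put $H_\pm=H\cap\{\pm Q(\cdot-y)\ge0\}$. We claim that the $\Lambda$-convex set $H_+$ is spanning.

Suppose that $g:H_+\to\mathbb R^n\setminus\{0\}$ is continuous and equals $z^+$ outside a bounded set. The set $H_+\cap H_-$ is star-shaped about $y$, so $g$ is null-homotopic on it. By Borsuk's homotopy extension theorem, $g$ extends over $H_-$ without zeros. Since $H_-$ is compact by (2.1), this contradicts the assumption on $H$. The claim follows.

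Enlarge the given set to a set $G$ that is maximal among the monotone subsets of $H(K)$. By the claim and induction, for each finite $G_0\subset G$ the set

$$
\{z\in H(K):Q(z-y)\ge0\text{ for all }y\in G_0\}
$$

is spanning. Its points with a prescribed value of $z^+$ form a nonempty compact set. By the finite intersection property, one such point works for all $G_0$, and it belongs to $G$ by maximality. So $z^+$ maps $G$ onto $\mathbb R^n$. □

For $G,G'\in\mathcal M_h$ and $0\le\theta\le1$, define the *average*

$$
A_O^\theta(G,G')=\{(1-\theta)y+\theta y':y\in G,\ y'\in G',\ \pi_Oy=\pi_Oy'\}.
$$

In the coordinates $(\pi_O,\pi_{-O})$, this is a convex combination of everywhere defined maximal monotone maps. It is therefore maximal monotone, and it lies in every $\Lambda$-convex set containing $G\cup G'$. Its points $z_i=(1-\theta)y_i+\theta y_i'$ satisfy

$$
Q(z_1-z_2)=(1-\theta)Q(y_1-y_2)+\theta Q(y_1'-y_2').\tag{3.1}
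$$

The average is continuous in $(\theta,G,G')$. Indeed, any limit of averages is a maximal monotone subset of the average of the limits.

**Definition 3.2.** A set $G\in\mathcal S(K)$ is *reduced* if any two distinct points of $G$ with null difference belong to $R(K)$. A *section* over a family of pairs $\tau=(K,h)$ is a continuous map $\Gamma$ with $\Gamma(\tau)\in\mathcal S(K)$. It is *reduced* if all its values are.

Sections carry the topology of uniform convergence on compact sets. Over a closed subset of $\mathcal T$, they form a separable, completely metrizable space.

**Lemma 3.3.** *Let $\mathcal T'\subset\mathcal T$ be closed. Suppose that, for each $\tau=(K,h)\in\mathcal T'$, every member of $\mathcal S(K)$ is the value at $\tau$ of a section over $\mathcal T'$. Then reduced sections over $\mathcal T'$ are dense.*

**Proof.** The proof has two parts.

(a) Put

$$
\mathcal N_O(G)=\{(\pi_Oy_1,\pi_Oy_2):y_1,y_2\in G,\ Q(y_1-y_2)=0\}.
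$$

The relation $q\in\mathcal N_O(G)$ is closed in $(q,O,G)$ for $G\in\mathcal M_h$. Fix $O$ and a section $\Gamma'$. The open set $\{(\tau,q):q\notin\mathcal N_O(\Gamma'(\tau))\}$ is a countable union of compact sets $W$. For each $W$, the sections $\Gamma$ satisfying

$$
q\notin\mathcal N_O(\Gamma(\tau))\quad\text{for all }(\tau,q)\in W
$$

form an open set. This set is dense, because by (3.1) it contains $A_O^\theta(\Gamma,\Gamma')$ for every $\Gamma$ and every $\theta>0$.

Apply Baire's theorem with $O$ and $\Gamma'$ ranging over countable dense sets, and then pass to limits in $O$ and $\Gamma'$. We obtain a dense set of sections whose values $G$ satisfy

$$
\mathcal N_O(G)\subset\mathcal N_O(G'')\quad\text{for all }O\text{ and all }G''\in\mathcal S(K).\tag{3.2}
$$

(b) We show that (3.2) makes $G$ reduced. Let $s_1,s_2\in G$, with $d=s_2-s_1$ nonzero and null. Suppose that an interior point $z$ of $[s_1,s_2]$ is not in $R(K)$. Some $w\in K$ has $Q(z-w)<0$, so Lemma 3.2 gives $G'\in\mathcal S(K)$ with $z\notin G'$.

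Choose $O$ with $\pi_Od=0$. Write vectors as $[\,\cdot,\cdot\,]$ in the coordinates $(\pi_O,\pi_{-O})$, so that $d=[0,d']$. The compact convex set $\{q:z+[0,q]\in G'\}$ omits $0$. Choose $\nu$ such that $\nu\cdot q>0$ on this set and $\nu\cdot d'\ne0$.

The null subspace $\{[t\nu,q]:t\in\mathbb R,\ q\perp\nu\}$ is the kernel of some $\pi=\pi_{O'}$. By Lemma 3.1, $G'$ contains a point $y=z+[t\nu,q]$ with $q\perp\nu$. The choice of $\nu$ forces $t\ne0$. Since $Q(y-z-rd)=-rt\,\nu\cdot d'$, there is an interior point $s=z+rd$ of $[s_1,s_2]$ with $Q(y-s)>0$. Take $G''\in\mathcal S(K)$ containing $y$ and $s$.

By (3.2), there are $y_1,y_2\in G''$ with $\pi y_i=\pi s_i$ and $Q(y_2-y_1)=0$. The points $\pi y=\pi z$ and $\pi s$ are distinct interior points of $[\pi s_1,\pi s_2]$. By monotonicity, the function $\pi d\cdot\pi_{-O'}(\cdot)$ on $G''$ is nondecreasing along this segment. It takes different values at $y$ and $s$, because $Q(y-s)>0$. Hence $Q(y_2-y_1)>0$, a contradiction. As $R(K)$ is closed, it contains $s_1$ and $s_2$. □

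Applied to a singleton, Lemma 3.3 shows that reduced sets are dense in each $\mathcal S(K)$.

**Theorem 3.1.** *Every section over a compact subset of $\mathcal T$ extends to $\mathcal T$, and reduced sections over $\mathcal T$ are dense.*

**Proof.** We first prove that $\mathcal S$ is lower semicontinuous. Let $(K_k,h_k)\to(K,h)$. Along a subsequence, $\mathcal S(K_k)$ converges in the Hausdorff sense to a compact family $\mathcal S_\infty$. We must show that $\mathcal S(K)\subset\mathcal S_\infty$.

The family $\mathcal S_\infty$ is stable under averages, so its union is closed and $\Lambda$-convex. By Lemma 3.2 this union contains $K$, and hence $H(K)$. In particular, every point of $H(K)$ is a limit of points of $H(K_k)$.

If $r\in R(K)$, then (2.1) gives $Q(\cdot-r)\ge-o(1)$ on $K_k$, and therefore on $H(K_k)$. So every member of $\mathcal S_\infty$ contains $R(K)$.

Let $G\in\mathcal S(K)$ be reduced. A finite subset of $G\setminus R(K)$ is strictly monotone, so it is a limit of monotone subsets of $H(K_k)$. By Lemma 3.2, it lies in a member of $\mathcal S_\infty$. By compactness, some member contains all of $G\setminus R(K)$. This member contains $G$ and so equals $G$. Density of reduced sets gives $\mathcal S(K)\subset\mathcal S_\infty$.

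Now identify each $G\in\mathcal M_h$ with its almost everywhere defined field in $L^1(\mathbb R^n,e^{-|\xi|}d\xi;\mathbb R^n)$. This identification is injective. It is continuous by dominated convergence, and hence is an embedding of the compact space $\mathcal M_h$. It turns $A_I^\theta$ into convex combination. Theorem 2.1 gives the first assertion, and Lemma 3.3 gives the second. □

Let $\mathcal A$ be the Polish space of pairs $\tau=(\alpha,h)$, where $\alpha$ is a continuous field with graph $K_\tau\subset E_h$. Fields carry the topology of locally uniform convergence, and $\mathcal A$ maps continuously and injectively into $\mathcal T$.

Let $\mathcal A_0$ be the set of $\tau\in\mathcal A$ for which $R(K_\tau)$ is strictly monotone. It is a $G_\delta$ subset, hence Polish. Indeed, for each $m$, it is a closed condition that $R(K_\tau)$ contain two points of norm at most $m$, at distance at least $1/m$, with null difference.

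A reduced section is single-valued over $\mathcal A$, because $R(K_\tau)\subset K_\tau$, and it is strictly monotone over $\mathcal A_0$. Where a section is single-valued, we write $\Gamma(\tau)(\xi)$ for its field. This is jointly continuous in $(\tau,\xi)$.

The next definition measures how far a point must be spread by oscillations in order to reach $K_\tau$.

**Definition 3.3.** For $\tau\in\mathcal A$ and $w\in Z$, let $\mathcal F(\tau,w)$ be the set of $\Lambda$-convex functions $\phi$ with $\phi\le\rho(\cdot,w)$ on $K_\tau$. Put

$$
\Delta(\tau,z)=\sup\{\phi(z):\phi\in\mathcal F(\tau,z)\}.
$$

A *marked section* is a pair $(\Gamma,\mu)$ such that

(i) $\Gamma$ is a section over $\mathcal A$ that is strictly monotone over $\mathcal A_0$;

(ii) $\mu:\mathcal A\times Z\to[0,1]$ is continuous, and $\Delta(\tau,z)\le\mu(\tau,z)$ whenever $z\in\Gamma(\tau)$.

Constant functions show that

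$$
\rho(z,K_\tau)\le\Delta(\tau,z).\tag{3.3}
$$

Every $\phi\in\mathcal F(\tau,w)$ is at most $1$ on $H(K_\tau)$. Hence $(\Gamma,1)$ is a marked section whenever $\Gamma$ is reduced.

**Theorem 3.2.** *Let $\tau_0=(\alpha_0,h_0)\in\mathcal A_0$, $\xi_0\in\mathbb R^n$ and $\varepsilon>0$. There is a marked section $(\Gamma,\mu)$ such that $\sigma_0=\Gamma(\tau_0)(\xi_0)$ satisfies*

$$
|\sigma_0-\alpha_0(\xi_0)|<\varepsilon,\qquad\mu(\tau_0,(\xi_0,\sigma_0))<\varepsilon.
$$

**Proof.** Put $w=(\xi_0,\alpha_0(\xi_0))$ and fix $0<6\eta<\min\{\varepsilon,1\}$. We first construct spanning sets $L(\tau)\subset H(K_\tau)$, continuous in $\tau\in\mathcal A$, with two properties.

(P1) There is an open neighbourhood $U$ of $(\tau_0,w)$ such that $\phi(y)\le3\eta$ whenever $(\tau,y)\in U$, $y\in H(L(\tau))$ and $\phi\in\mathcal F(\tau,w)$.

(P2) There are members of $\mathcal S(L(\tau_0))$ having exactly one point over $\xi_0$, with this point arbitrarily close to $w$.

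(a) Suppose that $w\notin R(K_{\tau_0})$. By Lemma 3.2 and Theorem 3.1, there are a reduced section $M$ and a point $y_0\in M(\tau_0)$ with $Q(w-y_0)=-\kappa<0$. Let $y_\tau\in M(\tau)$ satisfy $y_\tau^+=y_0^+$, and put

$$
q_\tau(y)=1+Q(y-y_\tau)/\kappa,\qquad L(\tau)=M(\tau)\cup\{(\xi,\alpha(\xi)):|\xi-\xi_0|\le\delta\}.
$$

On $M(\tau)$ we have $q_\tau\ge1$. For small $\delta>0$ and $\tau$ near $\tau_0$, the points $y$ of the second set satisfy $|y-w|\le\eta$ and $q_\tau(y)\ge-\eta$. Thus every $\phi\in\mathcal F(\tau,w)$ satisfies $\phi\le q_\tau+2\eta$ on $L(\tau)$, and hence on its hull. Since $q_{\tau_0}(w)=0$, (P1) follows.

The set $R(L(\tau_0))$ lies in the strictly monotone set $M(\tau_0)$. So strictly monotone sets are dense in $\mathcal S(L(\tau_0))$. Their values at $\xi_0$ form a convex set; let $P$ be its closure. For a unit vector $e$ and $0<t<\delta$, take a member of $\mathcal S(L(\tau_0))$ through $(\xi_0-te,\alpha_0(\xi_0-te))$ and approximate it by strictly monotone members. We obtain $\sigma\in P$ with $\sigma\cdot e\ge\alpha_0(\xi_0-te)\cdot e$. Letting $t\to0$ and using the separation theorem gives $\alpha_0(\xi_0)\in P$. This proves (P2).

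(b) Suppose that $w\in R(K_{\tau_0})$. Take any reduced section $M$, put $\chi(\xi)=\max\{0,1-|\xi-\xi_0|\}$, and let $L(\tau)$ be the graph of $\chi\alpha+(1-\chi)M(\tau)$. Since $w$ belongs to the strictly monotone set $M(\tau_0)$,

$$
Q(y-w)>0\quad\text{for }y\in L(\tau_0)\setminus\{w\}.\tag{3.4}
$$

At the point $y\in L(\tau)$ over $\xi$, every $\phi\in\mathcal F(\tau,w)$ satisfies

$$
\phi(y)\le\chi(\xi)\rho\big((\xi,\alpha(\xi)),w\big)+1-\chi(\xi).
$$

The right side is continuous, is at most $1$, and vanishes at $(\tau_0,\xi_0)$. By (3.4) and (2.1), it is smaller than $\eta+\lambda Q(y-w)$ on $L(\tau_0)$ for some $\lambda>0$. By compactness and (2.1), the same holds on $L(\tau)$ for $\tau$ near $\tau_0$. Hence $\phi\le\eta+\lambda Q(\cdot-w)$ on $H(L(\tau))$, which gives (P1).

Similarly, for each $\delta>0$ there is $\lambda_\delta$ such that $|y-w|\le\delta+\lambda_\delta Q(y-w)$ on $L(\tau_0)$, and hence on its hull. So $w$ is the only point of the hull over $\xi_0$. This gives (P2).

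(c) In either case, choose $G\in\mathcal S(L(\tau_0))$ whose only point $\bar y$ over $\xi_0$ satisfies $(\tau_0,\bar y)\in U$ and $|\bar y-w|<\eta$. Compose $L$ with a section from Theorem 3.1. This gives a section $\Gamma_0$ over $\mathcal A$ with $\Gamma_0(\tau)\subset H(L(\tau))$ and $\Gamma_0(\tau_0)=G$. For small $\theta>0$, put

$$
\Gamma=A_{-I}^\theta\big(A_I^\theta(\Gamma_0,M),M\big).
$$

Over $\mathcal A_0$, (3.1) shows that two points of the inner average with null difference have the same $\xi$. A second application shows that $\Gamma$ is strictly monotone there.

The point $z_0\in\Gamma(\tau_0)$ over $\xi_0$ tends to $\bar y$ as $\theta\to0$. Each $z\in\Gamma(\tau)$ is obtained from some $y\in\Gamma_0(\tau)$ by two convex combinations along null directions, each giving weight $\theta$ to a point of $M(\tau)$. Moreover, $|z-y|=O(\theta)$ when $z$ and $h$ stay bounded.

So, for small $\theta$ and $(\tau,z)$ near $(\tau_0,z_0)$, property (P1) gives $\phi(z)\le3\eta+2\theta\le4\eta$ for all $\phi\in\mathcal F(\tau,w)$. Consequently $\Delta(\tau,z)\le4\eta+|z-w|\le6\eta$ for these points of $\Gamma$. Choose a continuous $\mu$ with values in $[6\eta,1]$ that equals $6\eta$ at $(\tau_0,z_0)$ and $1$ outside this neighbourhood. □

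## 4. Existence of solutions of (SVIP)

Throughout this section, (A), (C) and (M) are assumed.

**Theorem 4.1.** *For every compact set $V\subset L^p(\Omega)\times X^*$, there is a map $v=(s_v,f_v)\mapsto u^v\in C$, continuous from $V$ into $W^{1,p}(\Omega)$, such that*

$$
\int_\Omega a(x,s_v,\nabla u^v)\cdot\nabla(w-u^v)\ge\langle f_v,w-u^v\rangle\quad\text{for all }w\in C.
$$

We need three lemmas. Put

$$
h^v(x)=h(x,s_v(x)),\qquad\tau^v(x)=\big(a(x,s_v(x),\cdot),h^v(x)\big).
$$

Then $\tau^v(x)\in\mathcal A_0$ almost everywhere. With respect to $v$, the map $\tau^v$ is continuous in measure and $h^v$ is continuous in $L^1$.

We call $z=(\nabla u,\sigma)\in L^p\times L^{p'}$ a *$v$-pair* if $u\in C$, $z(x)\in E_{h^v(x)}$ almost everywhere, and

$$
\int_\Omega\sigma\cdot\nabla(w-u)\ge\langle f_v,w-u\rangle\quad\text{for all }w\in C.\tag{4.1}
$$

Testing with $u_0$ bounds all pairs in $L^p\times L^{p'}$, uniformly in $v$. Any two $v$-pairs satisfy

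$$
\int_\Omega Q(z-z')\le0.\tag{4.2}
$$

A *$v$-field* is a measurable family of strictly monotone sets $G(x)\in\mathcal M_{h^v(x)}$. It is the graph of a strictly monotone, coercive Carathéodory function with $p$-growth. By the classical theorem for monotone variational inequalities [16], exactly one $v$-pair lies in $G(x)$ almost everywhere. We call it the *solution of $G$*.

**Lemma 4.1.** *Let $v_k\to v$, and let $z_k$ be a $v_k$-pair.*

(a) *If $z_k\to z$ in measure, then $z$ is a $v$-pair and $z_k\to z$ in $L^p\times L^{p'}$.*

(b) *If $z_k$ is the solution of a $v_k$-field $G_k$, and $G_k$ converges in measure to a $v$-field $G$, then $z_k$ converges to the solution of $G$.*

**Proof.** We may pass to subsequences. So assume that $z_k\rightharpoonup z=(\nabla u,\sigma)$, with $u\in C$, and that all convergences in measure hold almost everywhere. Testing (4.1) with $u$ gives

$$
\limsup\int Q(z_k)\le\int Q(z).\tag{4.3}
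$$

(a) The nonnegative functions $Q(z_k)+h^{v_k}$ converge almost everywhere. By (4.3) and Scheffé's lemma, they converge in $L^1$. They dominate $cN(z_k)$, so Vitali's theorem gives norm convergence. Then (4.1) passes to the limit.

(b) Let $y(x)\in G(x)$ satisfy $y^+=z^+$. Then $Q(z-y)=-|z^--y^-|^2$, and $y\in L^p\times L^{p'}$ by (2.1). From (4.3),

$$
\limsup\int Q(z_k-y)\le-\int|z^--y^-|^2.
$$

Every cluster point of $z_k(x)$ lies in $G(x)$. By (2.1), the negative parts of $Q(z_k-y)$ therefore tend to zero almost everywhere, and they are equi-integrable. Hence $y=z$ and $Q(z_k-z)\to0$ in $L^1$. Strict monotonicity and (2.1) give $z_k\to z$ almost everywhere along a subsequence. Now apply (a). □

**Lemma 4.2.** *Let $\omega\in\mathcal W$, and let $\mathcal X$ be a compact subset of $L^1(\Omega)$ consisting of indicator functions. Then*

$$
\int_\Omega\chi(x)B\big(z(x),\omega(kx)\big)\,dx\to0\qquad(k\to\infty),
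$$

*uniformly over $\chi\in\mathcal X$, $v\in V$ and all $v$-pairs $z$.*

**Proof.** By Hölder's inequality and approximation, it suffices to consider one function $\chi\in C_c^\infty(\Omega)$. Write $\omega=(\nabla\varphi,\zeta)$. The integral

$$
\int\chi\,\zeta(kx)\cdot\nabla u=-\int u\,\nabla\chi\cdot\zeta(kx)
$$

tends to zero uniformly, because $u$ ranges over a relatively compact subset of $L^p$.

Put $\varphi_k(x)=\chi(x)\varphi(kx)/k$. For each $t\in\mathbb R$, condition (C) lets us test (4.1) with $u_0+t\varphi_k+o(1)$. Since $\langle f_v,\varphi_k\rangle\to0$ uniformly, we get

$$
t\int\sigma\cdot\nabla\varphi_k\ge-c_3-o(1),
$$

with $c_3$ independent of $t$ and of the pair. As $t$ is arbitrary, $\int\sigma\cdot\nabla\varphi_k\to0$ uniformly. Finally, $\nabla\varphi_k=\chi\,(\nabla\varphi)(kx)+O(1/k)$. □

**Definition 4.1.** A *marked family* consists of finitely many marked sections $(\Gamma_j,\mu_j)$ and measurable index functions $\ell^v$ on $\Omega$, continuous in measure with respect to $v$. Its *solution* $z^v$ is the solution of the $v$-field $G^v(x)=\Gamma_{\ell^v(x)}(\tau^v(x))$. Its *defect* is

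$$
D(v)=\int_\Omega\mu_{\ell^v(x)}\big(\tau^v(x),z^v(x)\big)\,dx.
$$

By Lemma 4.1, $z^v$ is continuous in $v$. The following lemma is the main step. It makes the defect small while moving the solution by little more than the previous defect.

**Lemma 4.3.** *For every marked family and every $0<\varepsilon<1$, there is a marked family whose solution $z_*^v$ and defect $D_*$ satisfy*

$$
D_*(v)\le c_4\varepsilon,\qquad\int_\Omega\rho(z_*^v,z^v)\le D(v)+c_4\varepsilon\quad\text{for all }v\in V,
$$

*where $c_4$ depends only on $|\Omega|$.*

**Proof.** The proof has five parts.

(a) By Lemma 4.1 and compactness of $V$, there is $0<\delta<\varepsilon$ with the following property. If a $v$-field is within distance $\delta$ of $G^v(x)$ outside a set of measure $\delta$, then its solution $\tilde z$ satisfies

$$
\int\rho(\tilde z,z^v)\le\varepsilon,\qquad\int\mu_{\ell^v}(\tau^v,\tilde z)\le D(v)+\varepsilon.\tag{4.4}
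$$

The distributions of the maps $\tau^v$ form a compact family of measures on the Polish space $\mathcal A_0$. By Prokhorov's theorem, there is a compact set $T_0\subset\mathcal A_0$ such that $|\{\tau^v\notin T_0\}|<\delta$ for all $v$. Choose $m$ such that $|\{|z|>m\}|<\varepsilon$ for every pair $z$. Finally, choose $\kappa>0$ and then $m'$ such that, for $(\alpha,h)\in T_0$,

$$
\begin{aligned}
\kappa(Q(z)+h)&\le\varepsilon&&\text{if }|z|\le m,\\
\kappa(Q(z)+h)&\ge1+1/\varepsilon&&\text{if }z=(\xi,\sigma)\in E_h,\ |\xi|\ge m'.
\end{aligned}\tag{4.5}
$$

(b) Let $0<\eta\le\varepsilon^2$. By Theorem 3.2 and compactness, there are finitely many marked sections $(\Gamma_i',\mu_i')$ and continuous, compactly supported functions $\psi_i\ge0$ on $T_0\times\mathbb R^n$ with these properties. We have $\sum\psi_i\le1$, with equality when $|\xi|\le m'$. On the support of $\psi_i$, the point $w_i=(\xi,\Gamma_i'(\tau)(\xi))$ satisfies

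$$
|w_i-(\xi,\alpha(\xi))|<\eta,\qquad\mu_i'(\tau,w_i)<\eta.
$$

For $\tau=(\alpha,h)\in T_0$, put

$$
\alpha^\sharp=\alpha+\sum_i\psi_i(\tau,\cdot)\big(\Gamma_i'(\tau)-\alpha\big),\qquad\tau^\sharp=(\alpha^\sharp,h).
$$

The map $\tau\mapsto\tau^\sharp\in\mathcal A$ is continuous, $|\alpha^\sharp-\alpha|\le\eta$, and $K_{\tau^\sharp}\subset H(K_\tau)$. In particular, $\tau\mapsto\Gamma_j(\tau^\sharp)$ is a section over $T_0$. Fix $\eta$ so small that, for all $j$, all $\tau\in T_0$ and $|z|\le m$,

$$
\operatorname{dist}\big(\Gamma_j(\tau^\sharp),\Gamma_j(\tau)\big)<\delta/2,\qquad\mu_j(\tau^\sharp,z)\le\mu_j(\tau,z)+\varepsilon.\tag{4.6}
$$

By strict monotonicity, compactness and (2.1), there is $\lambda>0$ such that, on the support of each $\psi_i$,

$$
\varepsilon^{-1}\mu_i'(\tau,y)+\rho(y,w_i)\le2\varepsilon+\lambda Q(y-w_i)\quad\text{for all }y\in\Gamma_i'(\tau).\tag{4.7}
$$

(c) For a marked section $\mathsf m=(\Gamma,\mu)$, define

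$$
\Phi_{\mathsf m}(\tau,z;w)=\max_{y\in\Gamma(\tau)}\big\{\varepsilon^{-1}\mu(\tau,y)+\rho(y,z)-\lambda Q(y-w)\big\}.
$$

This function is continuous by (2.1). It is nonnegative, as one sees by taking $y^+=w^+$.

Fix $j$ and a point $(\tau,z)$ of the compact set

$$
\mathcal C_j=\{(\tau,z):\tau\in T_0,\ z\in\Gamma_j(\tau^\sharp),\ |z|\le m\}.
$$

Let $\Phi(w)=\inf_{\mathsf m}\Phi_{\mathsf m}(\tau,z;w)$, the infimum being over all marked sections. We claim that

$$
\widehat\Phi(z)\le\mu_j(\tau,z)+6\varepsilon.\tag{4.8}
$$

Every $w\in K_\tau$ lies in a member of $\mathcal S(K_\tau)$, and this member is a limit of values of reduced sections. Thus $\Phi\le1+1/\varepsilon$ on $K_\tau$. By Lemma 2.2, $\widehat\Phi\le1+1/\varepsilon$ on $H(K_\tau)$.

By (4.7), $\Phi(w_i)\le2\varepsilon+\rho(w_i,z)$ on the support of $\psi_i$. A point $w\in K_{\tau^\sharp}$ with $|\xi|\le m'$ is a convex combination of such points $w_i$. They all lie over the same $\xi$ and within $2\eta$ of $w$. Hence $\widehat\Phi(w)\le4\varepsilon+\rho(w,z)$. Together with (4.5), this gives

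$$
\widehat\Phi-4\varepsilon-\kappa(Q+h)\in\mathcal F(\tau^\sharp,z).
$$

Therefore $\widehat\Phi(z)\le\Delta(\tau^\sharp,z)+5\varepsilon\le\mu_j(\tau^\sharp,z)+5\varepsilon$, and (4.8) follows from (4.6).

(d) By Lindelöf's theorem, the infimum defining $\Phi$ is unchanged if taken over a suitable countable family. So (4.8) and dominated convergence give $\omega\in\mathcal W$ and a measurable map $t\mapsto\mathsf m(t)$ on $Y$, with finitely many values, such that

$$
\int_Y\Phi_{\mathsf m(t)}(\tau,z;z+\omega(t))\,dt<\mu_j(\tau,z)+7\varepsilon.
$$

Let $g(t)$ be this integrand plus $\varepsilon$. It is bounded and nonnegative. By continuity, the chosen point has an open neighbourhood in $\mathcal A\times Z$ on which

$$
\Phi_{\mathsf m(t)}(\tau,z;z+\omega(t))\le g(t)\ \ (t\in Y),\qquad\int_Yg\le\mu_j(\tau,z)+8\varepsilon.\tag{4.9}
$$

Cover each $\mathcal C_j$ by finitely many such neighbourhoods $U_i$, $i\in I_j$. The $I_j$ are disjoint sets of positive integers. Denote the associated data by $(\omega_i,\mathsf m_i,g_i)$, extended periodically.

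By Theorem 3.1, there are reduced sections $\widetilde\Gamma_j$ over $\mathcal T$ that are arbitrarily close on $T_0$ to $\tau\mapsto\Gamma_j(\tau^\sharp)$. Choose them within distance $\delta/2$, and so close that the compact set

$$
\widetilde{\mathcal C}_j=\{(\tau,z):\tau\in T_0,\ z\in\widetilde\Gamma_j(\tau),\ |z|\le m\}
$$

is still covered by the $U_i$, $i\in I_j$. The solution $\tilde z^v$ of the field $\widetilde\Gamma_{\ell^v}(\tau^v)$ is continuous in $v$ and satisfies (4.4).

Apply Lemma 2.1 to $(\ell^v,\tau^v,\tilde z^v)$. We obtain measurable partitions of $\Omega$ into sets $\Omega_0^v$ and $\Omega_i^v$, whose indicator functions are continuous in $L^1$ with respect to $v$, such that:

- on $\Omega_i^v$ with $i\in I_j$, we have $\ell^v=j$ and $(\tau^v,\tilde z^v)\in U_i$;
- on $\Omega_0^v$, we have $(\tau^v,\tilde z^v)\notin\widetilde{\mathcal C}_{\ell^v}$.

By part (a), $|\Omega_0^v|\le2\varepsilon$.

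(e) For a positive integer $k$, define a new marked family. At $x\in\Omega_i^v$, $i\ge1$, use the marked section $\mathsf m_i(kx)$. At $x\in\Omega_0^v$, use $(\widetilde\Gamma_{\ell^v(x)},1)$. Let $z_*^v$ be its solution, and let $\mu_*^v(x)$ be the integrand of its defect. Put $\omega_k^v(x)=\omega_i(kx)$ on $\Omega_i^v$ and $\omega_k^v=0$ on $\Omega_0^v$.

On $\Omega_i^v$, (4.9) gives

$$
\varepsilon^{-1}\mu_*^v+\rho(z_*^v,\tilde z^v)\le g_i(kx)+\lambda Q(z_*^v-\tilde z^v-\omega_k^v).
$$

On $\Omega_0^v$, the last term is nonnegative by monotonicity. By (4.2), Lemma 4.2 and the vanishing of the means of $Q(\omega_i)$,

$$
\int_\Omega Q(z_*^v-\tilde z^v-\omega_k^v)
=\int_\Omega Q(z_*^v-\tilde z^v)-\int_\Omega B(z_*^v-\tilde z^v,\omega_k^v)+\int_\Omega Q(\omega_k^v)\le o(1),
$$

uniformly in $v$ as $k\to\infty$. Also $\int_{\Omega_i^v}g_i(kx)\,dx\to|\Omega_i^v|\int_Yg_i$ uniformly in $v$. For large $k$, (4.9) and (4.4) therefore yield

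$$
\int_{\Omega\setminus\Omega_0^v}\big(\varepsilon^{-1}\mu_*^v+\rho(z_*^v,\tilde z^v)\big)\le D(v)+(2+8|\Omega|)\varepsilon.
$$

Since $D(v)\le|\Omega|$ and $|\Omega_0^v|\le2\varepsilon$, both conclusions follow from this inequality and (4.4). □

**Proof of Theorem 4.1.** Start with a single marked section $(\Gamma,1)$, and apply Lemma 4.3 successively with $\varepsilon=2^{-k}$. The resulting solutions $z_k^v$ satisfy

$$
\sum_k\sup_{v\in V}\int_\Omega\rho(z_{k+1}^v,z_k^v)<\infty.
$$

So they converge in measure, uniformly in $v$, to a limit $z^v$ that is continuous in measure with respect to $v$. By Lemma 4.1(a), $z^v=(\nabla u^v,\sigma^v)$ is a $v$-pair and is continuous in $L^p\times L^{p'}$. The defects tend to zero, so (3.3) gives $z^v(x)\in K_{\tau^v(x)}$ almost everywhere. That is, $\sigma^v=a(x,s_v,\nabla u^v)$. □

**Theorem 4.2.** *Suppose that $\beta=0$ or that $C$ is bounded in $L^p(\Omega)$. If $F:C\to X^*$ is norm continuous and has relatively compact range, then* (SVIP) *has a solution.*

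**Proof.** Let $W$ be the closed convex hull of $-F(C)$. The functions $h(x,s(x))$, $s\in C$, are bounded in $L^1$. Hence there is $r$ such that every pair with data in $C\times W$ satisfies $\|u-u_0\|_X\le r$. The set

$$
V=\{s\in C:\|s-u_0\|_X\le r\}\times W
$$

is convex and compact in $L^p\times X^*$. By Theorem 4.1, $v\mapsto(u^v,-F(u^v))$ is a continuous self-map of $V$. Schauder's theorem gives a fixed point, which solves (SVIP). □

**Corollary 4.1.** *Let $f\in X^*$, and let $b$ be a real Carathéodory function with*

$$
|b(x,s,\xi)|^{p'}\le k_1(x)+c_5(|s|^p+|\xi|^p),\qquad k_1\in L^1(\Omega).
$$

*Suppose that, for some $r>0$, every $u\in C$ with $\|u-u_0\|_{L^p}=r$ satisfies*

$$
\int_\Omega\big[a(x,u,\nabla u)\cdot\nabla(u-u_0)+b(x,u,\nabla u)(u-u_0)\big]>\langle f,u-u_0\rangle.\tag{4.10}
$$

*Then* (LLVIP) *has a solution.*

**Proof.** The set $C_r=\{u\in C:\|u-u_0\|_{L^p}\le r\}$ satisfies (C). For $L>0$, put

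$$
F_L(u)=\frac{b(x,u,\nabla u)}{\max\{1,\|b(x,u,\nabla u)\|_{L^{p'}}/L\}}-f.
$$

Since $L^{p'}$ embeds compactly in $X^*$, Theorem 4.2 gives a solution $u$ on $C_r$ with this perturbation. Testing with $u_0$ gives

$$
c_0\|\nabla u\|_{L^p}^p\le c_6\big(1+\|\nabla u\|_{L^p}+\|\nabla u\|_{L^p}^{p-1}\big),
$$

with $c_6$ independent of $L$. For large $L$, the truncation is therefore inactive. Testing with $u_0$ once more, (4.10) shows that $\|u-u_0\|_{L^p}<r$. By convexity, $u$ solves the inequality on all of $C$. □

**Remark 4.1.** The usual coercivity assumption of the Leray–Lions theorem implies (4.10) for large $r$.

**Remark 4.2.** Under (A), condition (M) is automatic when $a(x,s,\cdot)$ is real analytic. Indeed, two distinct points of $R(K)$ with null difference span a segment in $R(K)\subset K$. By analyticity, the whole line lies in $K$, which contradicts (2.1). Thus Corollary 4.1 needs no monotonicity assumption for analytic fields, such as $a(\xi)=(|\xi|^2-1)\xi$ with $p=4$.

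## 5. Nonexistence of solutions

**Theorem 5.1.** *Let $a=a(\xi)$ be continuous and satisfy* (A) *with $\beta=0$. The following statements are equivalent.*

(i) *Condition* (M) *holds.*

(ii) (SVIP) *is solvable for every $u_0$, every $C$ satisfying* (C)*, and every norm continuous $F$ with relatively compact range.*

(iii) *For every affine $u_0$, the operator $-\operatorname{div}a(\nabla\,\cdot):u_0+X\to X^*$ has a continuous right inverse on each compact subset of $X^*$.*

(iv) *For every affine $u_0$ and every norm continuous $F:u_0+X\to X^*$ with relatively compact range, the equation $-\operatorname{div}a(\nabla u)+F(u)=0$ has a solution in $u_0+X$.*

**Proof.** Theorems 4.1 and 4.2 show that (i) implies (ii) and (iii). Statement (iv) is a case of (ii), and it follows from (iii) by Schauder's theorem. It remains to disprove (iv) when (M) fails.

(a) In that case there are Minty points $\xi_0\pm e$, $e\ne0$, with $a(\xi_0\pm e)=\sigma_0\pm e'$ and $e\cdot e'=0$. Choose a skew-symmetric matrix $S$ with $Se=e'$, and put

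$$
\tilde a(\xi)=a(\xi_0+\xi)-\sigma_0-S\xi.
$$

The two Minty inequalities become $\tilde a(\xi)\cdot(\xi\mp e)\ge0$, that is,

$$
|\tilde a(\xi)\cdot e|\le\tilde a(\xi)\cdot\xi.\tag{5.1}
$$

Take $u_0(x)=\xi_0\cdot x$. For $u\in X$, put

$$
Pu=-\operatorname{div}a(\xi_0+\nabla u)+\arctan u.
$$

When $Pu$ is tested with $u$ or with a function in $C_c^\infty(\Omega)$, we may replace $a(\xi_0+\nabla u)$ by $\tilde a(\nabla u)$, because the constant and skew-symmetric terms contribute nothing. In particular, (5.1) shows that $Pu=0$ implies $u=0$.

(b) Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. For $t\ge1$, define $\varphi_t$ and $f_t\in X^*$ by

$$
\varphi_t(x)=t^{-1}\chi(x)\sin(te\cdot x),\qquad\langle f_t,w\rangle=t^{-1/2}\int_\Omega\nabla\varphi_t\cdot\nabla w.
$$

With $f_\infty=0$, the map $t\mapsto f_t$ is continuous on $[1,\infty]$.

Suppose that $Pu=f_t$ with $t<\infty$. By (A), $u$ is bounded in $X$ independently of $t$. Testing with $u$ and using (5.1) gives

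$$
\int|\tilde a(\nabla u)\cdot e|\le c_7t^{-1/2}\|\nabla u\|_{L^p}.
$$

Now test with $\varphi_t$. Since $\nabla\varphi_t=\chi\cos(te\cdot x)\,e+O(1/t)$, we obtain

$$
t^{-1/2}\int|\nabla\varphi_t|^2\le c_7t^{-1/2}\|\nabla u\|_{L^p}+c_8/t.
$$

The integral on the left has a positive limit as $t\to\infty$. Hence there are $t_0\ge1$ and $r_0>0$ such that

$$
Pu=f_t,\quad t_0\le t<\infty\quad\Longrightarrow\quad\|\nabla u\|_{L^p}\ge r_0.\tag{5.2}
$$

(c) Define

$$
t(u)=\frac{t_0}{\max\{0,1-\|\nabla u\|_{L^p}/r_0\}}\in[t_0,\infty],\qquad F(u_0+u)=\arctan u-f_{t(u)}.
$$

Then $F$ is continuous and has relatively compact range. A solution of the equation in (iv) would satisfy $Pu=f_{t(u)}$. If $t(u)<\infty$, then (5.2) gives $t(u)=\infty$. If $t(u)=\infty$, then $u=0$ and $t(u)=t_0$. Both cases are impossible. □

The perturbation just constructed is nonlocal. The next example shows that existence can also fail for a bounded local term and a monotone principal part.

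**Example 5.1.** Let $p=2$, $C=W_0^{1,2}(\Omega)$ and $f=0$. Choose smooth functions $\theta_k\ge0$ on $(0,\infty)$ with $\sum_{k\ge0}\theta_k^2=1$, such that $\theta_0$ is supported in $(1/2,\infty)$ and $\theta_k$ in $(2^{-k-1},2^{-k+1})$ for $k\ge1$. At each point, at most two of them are nonzero. Choose $N_k\ge1$ with $N_{k+1}\ge2N_k$ and $\sup|\theta_k'|\le N_k/4$. For $r\ne0$ and $t\in\mathbb R$, put

$$
U(r,t)=r+\sum_k\theta_k(|r|)\frac{\sin N_kt}{N_k},\qquad
\Sigma(r,t)=\int_0^t\big(2U_t(r,t')^2-1\big)\,dt',
$$

and let $U(0,t)=\Sigma(0,t)=0$. Then $U$ is Lipschitz, with $\frac12\le U_r\le\frac32$ and $|U_t|\le\sqrt2$. Moreover,

$$
2U_t^2-1=\sum_k\theta_k^2\cos2N_kt+4\sum_k\theta_k\theta_{k+1}\cos N_kt\cos N_{k+1}t.
$$

So $\Sigma$ is bounded and tends to zero uniformly as $r\to0$.

Let $r=r(s,t)$ be the Lipschitz function defined by $U(r,t)=s$. Let $a_0(\xi)$ be $\xi$ minus its projection onto the closed ball of radius $2$. With $r=r(s,x_1)$, define

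$$
\begin{aligned}
a(x,s,\xi)&=a_0(\xi)+\min\{|r|,1\}\big(\xi-U_t(r,x_1)e_1\big)+\Sigma(r,x_1)e_1,\\
b(\xi)&=2\min\{\xi_1^2,2\}-1.
\end{aligned}
$$

The field $a$ is continuous and satisfies (A) with $\beta=0$. It is monotone in $\xi$, and it satisfies (1.1) for every $s\ne0$. The function $b$ is bounded and Lipschitz, so (4.10) holds for large radii. Nevertheless,

$$
-\operatorname{div}a(x,u,\nabla u)+b(\nabla u)=0
$$

has no solution in $W_0^{1,2}(\Omega)$.

Suppose that $u$ is a solution, and put $r(x)=r(u(x),x_1)\in W_0^{1,2}(\Omega)$. On $\{r\ne0\}$ we have $\nabla u=U_r\nabla r+U_te_1$. Assume that $m=\operatorname{ess\,sup}r>0$, and fix $0<l_0<m$. For $l_0\le l<m$, test the equation with $w=\max\{r-l,0\}$. Integrating the term containing $\Sigma$ by parts and using $\Sigma_t=b(U_te_1)$, we obtain

$$
\int\big[a_0(\nabla u)+\min\{r,1\}U_r\nabla r\big]\cdot\nabla w
=\int\big[\Sigma_r\,\partial_1r+b(U_te_1)-b(\nabla u)\big]w.
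$$

The field $a_0$ is monotone and vanishes at $U_te_1$, so $a_0(\nabla u)\cdot\nabla w\ge0$. Also $\Sigma_r$ is bounded for $r\ge l_0$. Hence

$$
\int|\nabla w|^2\le L\int|\nabla w|\,w,
$$

with $L$ independent of $l$.

We finish as in the weak maximum principle [8, Theorem 8.1]. The gradient of $w$ vanishes almost everywhere outside $\{l<r<m\}$. By the Hölder and Sobolev inequalities, there are $\gamma>0$ and $L'$, independent of $l$, such that

$$
\|\nabla w\|_{L^2}\le L'\,|\{l<r<m\}|^\gamma\,\|\nabla w\|_{L^2}.
$$

For $l$ close to $m$ (for large $l$, if $m=\infty$), this forces $w=0$, a contradiction. Thus $r\le0$, and the same argument gives $r\ge0$. So $u=0$. But $a(x,0,0)=0$ and $b(0)=-1$, so $u=0$ is not a solution.

**Remark 5.1.** The equivalence in Theorem 5.1 is proved for fields depending only on $\xi$. We do not claim that every field violating (M) can be made unsolvable by a local lower order term. Systems, and constraints that violate (C), are outside the scope of our results.
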